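\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\ba}{\bm{a}}
\newcommand{\p}{\bm{p}}
\newcommand{\z}{\bm{z}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{On the Limits of Convex Margin Distribution Optimization\\ under Bounded Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

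\begin{document}
\maketitle

\begin{abstract}
Many classifiers are trained by optimizing a convex statistic of the margin distribution, such as a combination of the average margin with the margin variance or semi-variance. We determine how much the choice of statistic and features can achieve in the worst case, for halfspaces with margin $\gamma$ whose labels are flipped with an instance-dependent probability of at most $\eta$.

Fix any continuous convex statistic, any compact convex class that contains zero and lies in the span of $N$ features, and any continuous convex regularizer that is smallest at zero. Suppose that $\gamma\ln N$ is below an absolute constant and the input dimension is at least of order $\gamma^{-2}\ln(N/\gamma)$. We show that, on some such distribution, an exact minimizer of the population objective has non-positive margin with probability at least $\eta/(\eta+O(\gamma\ln N))$. The hinge loss with suitable features matches this bound up to a constant factor, once $N$ exceeds a polynomial in the dimension and $1/\gamma$. All these methods therefore need $\exp(\Omega(\eta/\gamma))$ features to guarantee error below $1/2$, although error close to $\eta$ is attainable in polynomial time. A similar lower bound holds for every bounded kernel, after a small perturbation of its feature map.
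\end{abstract}

\section{Introduction}

Margins underlie both support vector machines \citep{CV95} and the standard explanation of boosting \citep{SFBL98}. Their statistical role is now well understood. \citet{GZ13} gave bounds for voting classifiers that involve the whole margin distribution, \citet{LS25} proved a tight margin bound for halfspaces, and \citet{HK26} proved sharp bounds for the realizable SVM.

This theory has led to algorithms that optimize a statistic of the margin distribution. \citet{PSD07} maximized the average margin, and \citet{ZZ14,ZZ20} also controlled the margin variance. \citet{QAZG22} replaced the variance by the semi-variance, supported this choice by a generalization bound, and asked for still more effective statistics. A generalization bound shows that a good value of a statistic certifies a small error. It does not show that optimizing the statistic will find an accurate classifier when one exists. That is the question studied here.

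Earlier answers concern statistics that are averages of a convex loss. \citet{LS10} showed that uniform label noise defeats convex potentials over linear functions, and \citet{MNW23} argued that the linear model is to blame. Under adversarial noise, \citet{BLSS12} showed that the hinge loss is essentially the best convex loss for linear functions, and \citet{DLS14} proved lower bounds that allow arbitrary kernels and feature maps. Between uniform and adversarial noise lies bounded noise \citep{MN06}, where each label is flipped with an instance-dependent probability of at most $\eta<1/2$. In this model \citet{DGT19} proved an error lower bound of order $\min\{1,\eta/\gamma\}$ for decreasing convex losses over linear functions, where $\gamma$ is the margin. They also gave a polynomial-time algorithm of a different kind with error $\eta+\epsilon$; see also \citet{CKMY20}. Computational hardness is thus no obstacle under bounded noise, and one could hope that a better statistic or a richer set of features would let a single convex program succeed.

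We show that neither does, unless the number of features is exponential. Our contributions are as follows.
\begin{itemize}
\item We prove the error lower bound $\eta/(\eta+O(\gamma\ln N))$ for every convex margin method with $N$ features (Definition~\ref{def:method}), provided that $\gamma\ln N$ is small and the dimension is polynomially large in $1/\gamma$. The bound concerns the classification error of an exact population minimizer. It involves no Lipschitz constant, norm or regularization strength, and it allows the statistic to be tuned continuously to the data distribution.
\item We match this bound up to a constant factor with the hinge loss, when $N$ is at least polynomial in the dimension and $1/\gamma$. In this range the best worst-case error is $\Theta(\min\{1,\eta/(\gamma\ln N)\})$, and no convex statistic improves its order.
\item We extend the lower bound to all bounded kernels, allowing a perturbation of size $\beta$ in the feature map. The role of $\ln N$ is then played by $\ln(1/\beta)$.
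\end{itemize}

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:theory} states the main results. Section~\ref{sec:screen} develops the lower bound for linear and kernel functions. Section~\ref{sec:algs} applies it to known algorithms, and Section~\ref{sec:con} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Let $\X$ be the unit ball of $\R^d$ and $\Y=\{+1,-1\}$. All distributions have finite support. For $\gamma>0$ and $0<\eta<1/2$, let $\mathfrak D(\gamma,\eta)$ be the set of distributions $\D$ on $\X\times\Y$ for which some unit vector $\bu$ satisfies
\[
|\langle\bu,\x\rangle|\ge\gamma\qquad\text{and}\qquad \Pr\nolimits_\D[\,y\ne\sgn\langle\bu,\x\rangle\mid\x\,]\le\eta
\]
at every instance $\x$ in the support. The halfspace given by $\bu$ is then the Bayes classifier, and its error is at most $\eta$. The \emph{error} and the \emph{clean error} of $h\colon\X\to\R$ are
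\[
\Err(h)=\Pr\nolimits_\D[\,yh(\x)\le0\,],\qquad \Err^*(h)=\Pr\nolimits_\D[\,\langle\bu,\x\rangle h(\x)\le0\,].
\]
As in \citet{QAZG22}, a zero margin counts as an error. If ties are decided by a fair coin instead, our lower bounds lose at most a factor of two.

We write $\Delta_q$ for the probability simplex in $\R^q$, and $\clip_I(s)$ for the point of the interval $I$ nearest to $s$. The letter $C$ denotes a sufficiently large absolute constant, and $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants.

\section{Theoretical Analysis}\label{sec:theory}

We first say which statistics and algorithms are considered.

\begin{definition}\label{def:stat}
A \emph{convex margin statistic} assigns a real number $\rho(Z)$ to every random variable $Z$ with finitely many values, subject to three conditions.
\begin{enumerate}
\item The value depends only on the distribution of $Z$. We write $\rho(\p,\z)$ when $Z$ equals $z_j$ with probability $p_j$, and $\rho(t)$ when $Z$ is the constant $t$.
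\item For each $q$ and $\p\in\Delta_q$, the function $\rho(\p,\cdot)$ is convex on $\R^q$.
\item For each $q$, the function $\rho(\cdot,\cdot)$ is continuous on $\Delta_q\times\R^q$.
\end{enumerate}
\end{definition}

Examples are the negative average margin, the variance, the semi-variance $E[(E[Z]-Z)_+^2]$, and the average of any real-valued convex loss. Non-negative combinations and finite maxima of such statistics also qualify. We do not assume smoothness or monotonicity.

\begin{definition}\label{def:method}
A \emph{convex margin method with $N$ features} is a triple $(\cH,R,\rho)$. Here $\cH$ is a compact convex set, containing $0$, in a linear space of bounded functions on $\X$ of dimension at most $N$. The regularizer $R\colon\cH\to\R$ is continuous and convex with $R\ge R(0)$, and $\rho$ is a convex margin statistic. On a distribution $\D$, the method returns a minimizer over $\cH$ of
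\[
J_\D(h)=\rho\big(yh(\x)\big)+R(h),\qquad(\x,y)\sim\D .
\]
In a \emph{tuned} method, the statistic $\rho=\rho_\D$ may depend on $\D$. We then require that $\rho_\D(\p,\z)$ is jointly continuous as $\D$ ranges over the distributions on any fixed finite set, and that for each $\D$ some $t>0$ satisfies $\rho_\D(t)<\rho_\D(0)$.
\end{definition}

The last requirement only says that some positive constant margin is preferred to the zero classifier. A tuned method may use full knowledge of $\D$ to choose the shape of its statistic and, by rescaling it, the strength of regularization.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\eta<1/2$, $N\ge3$, $C\gamma\ln N\le1$ and $d\ge C\gamma^{-2}\ln(N/\gamma)$. For every convex margin method with $N$ features, tuned or not, there are $\D\in\mathfrak D(\gamma,\eta)$ and a global minimizer $h$ of $J_\D$ such that
\[
\min\{\Err(h),\Err^*(h)\}\ \ge\ \frac{\eta}{\eta+C\gamma\ln N}\,.
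\]
\end{theorem}

If $R$ is strictly convex, this $h$ is the only minimizer. For fixed $\eta$, the bound tends to $1$ whenever $\ln N=o(1/\gamma)$. A dimension of order $\gamma^{-3}$ suffices for all the values of $N$ in the theorem.

The next theorem shows that the dependence on $\eta$, $\gamma$ and $N$ is sharp. Its proof follows the polynomial approximation approach of \citet{SSS11} and \citet{BS12}, combined with a random projection.

\begin{theorem}\label{thm:upper}
Let $\gamma\le1/2$ and $(d/\gamma)^C\le N\le e^{1/\gamma}$. There is a convex margin method with $N$ features, $R=0$ and $\rho(Z)=E[(1-Z)_+]$ such that, for every $\D\in\mathfrak D(\gamma,\eta)$, every minimizer $h$ of $J_\D$ satisfies
\[
\max\{\Err(h),\Err^*(h)\}\ \le\ \frac{C\eta}{\gamma\ln N}\,.
\]
This remains true if the pointwise bound on the noise is relaxed to $\Pr_\D[y\ne\sgn\langle\bu,\x\rangle]\le\eta$.
\end{theorem}

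In the common range of the two theorems, bounded noise is therefore as harmful to convex margin methods as adversarial noise of the same rate. The harm comes from the variation of the noise rate between instances.

\begin{corollary}\label{cor:interval}
Let $d$, $\gamma$ and $N$ satisfy the assumptions of both theorems, and let $0\le\eta_1\le\eta_2<1/2$. Consider the distributions with margin $\gamma$ whose noise rates all lie in $[\eta_1,\eta_2]$. The best clean error that an untuned convex margin method with $N$ features can guarantee, over all these distributions and all minimizers, is
\[
\Theta\left(\min\left\{1,\ \frac{\eta_2-\eta_1}{(1-2\eta_1)\,\gamma\ln N}\right\}\right).
\]
\end{corollary}

For $\eta_1=\eta_2$ the value is zero. This agrees with the known fact that uniform noise of a given rate can be removed by correcting the loss \citep{NDRT13}. Theorem~\ref{thm:upper} and Corollary~\ref{cor:interval} are proved in Appendix~\ref{app:upper}.

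\section{The Screening Approach}\label{sec:screen}

To prove Theorem~\ref{thm:main}, we use a small amount of noisy data to cancel the influence of a large amount of clean data. \citet{LS10} balanced gradients in this way on a few explicit points. For arbitrary features, we replace those points by the following structure.

\begin{definition}
A \emph{frame} consists of disjoint non-empty finite sets $X_0,X_1,X_2,X_3\subset\X$ and a labeling $c$ of their union, with the following property. For all signs $\epsilon_1,\epsilon_2,\epsilon_3$, some halfspace through the origin realizes with margin $\gamma$ the labels $c$ on $X_0$ and $\epsilon_ic$ on $X_i$, $i=1,2,3$.

The frame is a \emph{$\kappa$-screen} for $\cH$ if, for $i=1,2,3$, there are a distribution $\mu_i$ on $X_i$ and a vector $\nu_i\in\R^{X_0}$ with $\|\nu_i\|_1\le\kappa/3$ such that
\begin{equation}\label{eq:screen}
E_{\mu_i}[c(\x)h(\x)]=\sum_{\x\in X_0}\nu_i(\x)h(\x)\qquad\text{for all }h\in\cH .
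\end{equation}
\end{definition}

\begin{proposition}\label{prop:fail}
Suppose that $\cH$ has a $\kappa$-screen with $0<\kappa\le1/4$. For every convex margin method on $\cH$, tuned or not, there are $\D\in\mathfrak D(\gamma,\eta)$, supported on the frame, and a minimizer $h$ of $J_\D$ with
$\min\{\Err(h),\Err^*(h)\}\ge\eta/(\eta+8\kappa)$.
\end{proposition}

The proof is in Appendix~\ref{app:fail}, and it rests on three observations. First, the subgradient of a convex statistic weights examples by a non-increasing function of their margin. There is then a level $\theta$ such that a clean instance with margin below $\theta$ pushes its margin up, while a noisy instance with margin above $\theta$ pulls its margin down. Second, by choosing masses we can make these pushes and pulls equal to those of an absolute loss, up to a common factor $\alpha$. The statistic thus affects the solution only through the two numbers $\alpha$ and $\theta$. Third, Eqn.~\eqref{eq:screen} cancels the effect of the labels on $X_1,X_2,X_3$. With three such sets, a Borsuk--Ulam argument finds two opposite labelings with the same $(\alpha,\theta)$, and hence with the same solution.

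\subsection{Linear Functions}

It remains to find a screen for the linear functions of any $N$ features. We use the following statement, proved in Appendix~\ref{app:frame}.

\begin{proposition}\label{prop:frame}
There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge3$, $\kappa=C_0\gamma\ln\Lambda\le1/4$ and $d\ge C_0\gamma^{-2}\ln(\Lambda/\gamma)$. Then there is a finite set $Q\subset\X$ for which the following holds. Given any map $\bphi$ from $Q$ to the unit ball of a Hilbert space and any $U\subseteq Q$ with $|U|\le\Lambda$, there are a frame in $Q$ with $U\subseteq X_0$ and distributions $\mu_i$ on $X_i$ such that, for all $\w$ and $i=1,2,3$,
\begin{equation}\label{eq:frame}
\big\langle\w,E_{\mu_i}[c(\x)\bphi(\x)]\big\rangle\le\frac\kappa3\max\Big\{\max_{\x\in X_0}|\langle\w,\bphi(\x)\rangle|,\ \frac{\|\w\|}{\Lambda}\Big\}.
\end{equation}
\end{proposition}

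\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Lambda=N$ and $C\ge8C_0$. The restrictions to $Q$ of the functions in $\cH$ lie in a space of some dimension $N'\in[1,N]$. Choose $U=\{\x_1,\dots,\x_{N'}\}\subseteq Q$ to maximize the absolute determinant of a basis of this space evaluated on $U$. By Cramer's rule, the basis $\psi_1,\dots,\psi_{N'}$ with $\psi_j(\x_j)=1$ and $\psi_j(\x_l)=0$ for $l\ne j$ satisfies $|\psi_j|\le1$ on $Q$.

Apply Proposition~\ref{prop:frame} to $\bphi=(\psi_1,\dots,\psi_{N'})/\sqrt N$ and $U$. Since $w_j=\sqrt N\langle\w,\bphi(\x_j)\rangle$ and $U\subseteq X_0$, the second term of the maximum in Eqn.~\eqref{eq:frame} never exceeds the first. The Hahn--Banach theorem then gives Eqn.~\eqref{eq:screen} with $\|\nu_i\|_1\le\kappa/3$. Proposition~\ref{prop:fail} completes the proof.
\end{proof}

\subsection{Kernelization}

A kernel has no bound on its number of features. It can use directions of exponentially small norm, which a population minimizer can exploit. The next theorem shows that any gain over Theorem~\ref{thm:main} depends on such precision.

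\begin{theorem}\label{thm:kernel}
Let $\bphi$ map $\X$ to the unit ball of a Hilbert space, let $\rho$ be a convex margin statistic, tuned or not, and let $\lambda\ge0$. Suppose that $0<\eta<1/2$, $0<\beta\le1/3$, $C\gamma\ln(1/\beta)\le1$ and $d\ge C\gamma^{-2}\ln(1/(\beta\gamma))$. Then there are $\D\in\mathfrak D(\gamma,\eta)$ and a map $\bphi'$ with $\sup_{\x}\|\bphi'(\x)-\bphi(\x)\|\le\beta$ such that some solution $\w'$ of
\[
\min_{\|\w\|\le1}\ \rho\big(y\langle\w,\bphi'(\x)\rangle\big)+\lambda\|\w\|^2
\]
gives a function $\langle\w',\bphi'(\cdot)\rangle$ with error and clean error at least $\eta/(\eta+C\gamma\ln(1/\beta))$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:frame} with $\Lambda=1/\beta$ and $U=\emptyset$. By Eqn.~\eqref{eq:frame} and the Hahn--Banach theorem,
\[
E_{\mu_i}[c(\x)\bphi(\x)]=\sum_{\x\in X_0}\nu_i(\x)\bphi(\x)+\bm e_i,\qquad\|\nu_i\|_1\le\kappa/3,\quad\|\bm e_i\|\le\beta .
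\]
Put $\bphi'(\x)=\bphi(\x)-c(\x)\bm e_i$ on $X_i$ for $i=1,2,3$, and $\bphi'=\bphi$ elsewhere. The frame is now a $\kappa$-screen for the linear functions of $\bphi'$. For distributions on the frame, projecting $\w$ onto the span of the frame's feature vectors preserves all margins and does not increase $\|\w\|$. It therefore suffices to apply Proposition~\ref{prop:fail} to the unit ball of this finite-dimensional span.
\end{proof}

Other radii can be absorbed into $\rho$ and $\lambda$. The theorem also has a consequence for the original kernel. Suppose that $\lambda>0$ and that $\rho(\p,\cdot)$ is $L$-Lipschitz in the maximum norm. The objectives for $\bphi$ and $\bphi'$ differ by at most $L\beta$, so strong convexity puts their minimizers within distance $\sqrt{2L\beta/\lambda}$. The minimizer for $\bphi$ thus has margin at most $\beta+\sqrt{2L\beta/\lambda}$ with at least the stated probability.

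\section{Consequences for Existing Algorithms}\label{sec:algs}

Table~\ref{tab:methods} lists some criteria to which our results apply. They may be combined with any norm bound and any norm penalty, with the bias treated as a constant feature. Voting classifiers over $N$ base classifiers and their negations are covered by taking $\cH$ to be the convex hull.

\begin{table}[ht]
\centering
\caption{Some convex margin statistics. Here $Z=yh(\x)$ and all parameters are positive.}\label{tab:methods}
\begin{tabular}{ll}
\toprule
Criterion & Statistic $\rho(Z)$\\
\midrule
Soft-margin SVM \citep{CV95} & $E[(1-Z)_+]$\\
Least squares & $E[(1-Z)^2]$\\
Exponential loss & $E[e^{-Z}]$\\
Average margin \citep{PSD07} & $-E[Z]$\\
Mean and variance \citep{ZZ14} & $\lambda_1\mathrm{Var}[Z]-\lambda_2E[Z]+\lambda_3E[(1-Z)_+]$\\
Mean and semi-variance & $\lambda E[(E[Z]-Z)_+^2]-E[Z]$\\
Mean of the lowest fraction $\nu\le1$ of margins & $\min_t\{E[(t-Z)_+]/\nu-t\}$\\
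\bottomrule
\end{tabular}
\end{table}

The semi-variance row is the penalized form of the trade-off proposed by \citet{QAZG22}. Their ratio of semi-variance to squared average margin is not convex, so Definition~\ref{def:stat} does not include it. It also excludes the median margin, which is not convex, and the minimum margin, which is not continuous in the probabilities.

Our theorems concern population objectives, and more data does not remove the obstruction. If $R$ is strictly convex, the minimizer in Theorem~\ref{thm:main} depends continuously on the probabilities of the finitely many examples, so empirical minimizers converge to it almost surely. For every fixed $t>0$, their probability of a margin below $t$ is eventually at least the bound of the theorem.

\section{Conclusion}\label{sec:con}

We have determined, up to constant factors and over a wide range of $N$, the worst-case error of convex margin distribution optimization for large-margin halfspaces under bounded noise. In this range the hinge loss is already optimal, and additional features help only through their logarithm. A statistic with a better worst-case guarantee must give up convexity or continuity. Our hard distribution depends on the method. It remains open whether the bound survives a discontinuous choice of statistic, such as selecting the best one in hindsight, or a continuous adaptation of the features to the data.

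\appendix

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

We need two lemmas. The first gives monotone weights for a smoothed statistic. It uses the standard fact that a convex functional of a distribution does not increase under averaging \citep{FS16}, which we prove in the form needed.

\begin{lemma}\label{lem:weights}
Let $\rho$ be a convex margin statistic and $\delta>0$. Let $\p\in\Delta_q$ have all entries at least $\delta/2$, and let $\z\in\R^q$. Define
\[
\hat\z=\mathop{\arg\min}_{\z'}\Big\{\rho(\p,\z')+\frac1{2\delta^2}\sum_jp_j(z'_j-z_j)^2\Big\},\qquad \bm g=\frac{\hat\z-\z}{\delta^2}.
\]
Then
\begin{align}
\rho(\p,\z')&\ge\rho(\p,\hat\z)-\sum\nolimits_jp_jg_j(z'_j-\hat z_j)&&\text{for all }\z',\label{eq:subgrad}\\
0&\le g_i-g_j\le(z_j-z_i)/\delta^2&&\text{whenever }z_i\le z_j.\label{eq:mono}
\end{align}
If $\rho(\p,\cdot)$ has a subgradient at $\z$ of $\ell_1$ norm at most $L$, then $\|\hat\z-\z\|_\infty\le4L\delta$.
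\end{lemma}

\begin{proof}
Eqn.~\eqref{eq:subgrad} is the optimality condition for $\hat\z$. Now form $\z'$ from $\hat\z$ by replacing both $\hat z_i$ and $\hat z_j$ with their $\p$-weighted mean. We claim that $\rho(\p,\z')\le\rho(\p,\hat\z)$. For rational $\p$, split the probability space into atoms of equal mass and average over all permutations of the atoms belonging to $i$ and $j$. Each permutation preserves the distribution, so convexity gives the inequality. This argument applies to any vector in place of $\hat\z$, and continuity extends it to all $\p$.

Substituting this $\z'$ in Eqn.~\eqref{eq:subgrad} gives $(\hat z_j-\hat z_i)(g_i-g_j)\ge0$. Equivalently, $(z_j-z_i)(g_i-g_j)\ge\delta^2(g_i-g_j)^2$, which implies Eqn.~\eqref{eq:mono}. Finally, comparing $\hat\z$ with $\z$ in the minimization gives
$\|\hat\z-\z\|_\infty^2/(4\delta)\le\rho(\p,\z)-\rho(\p,\hat\z)\le L\|\hat\z-\z\|_\infty$.
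\end{proof}

The second lemma combines the theorems of Brouwer and Borsuk--Ulam. Its proof is the usual parity argument for the latter; see \citet{Bar80}. Let $\mathbb S=\{\ba\in\R^3\colon\|\ba\|_1=1\}$.

\begin{lemma}\label{lem:top}
Let $K\subset\R^q$ be non-empty, compact and convex. Let $T\colon K\times\mathbb S\to K$ and $\pi\colon K\to\R^2$ be continuous. Then there are $\ba\in\mathbb S$ and $\zeta,\zeta'\in K$ with
\[
T(\zeta,\ba)=\zeta,\qquad T(\zeta',-\ba)=\zeta',\qquad\pi(\zeta)=\pi(\zeta').
\]
\end{lemma}

\begin{proof}
Identify $\mathbb S$ radially with the round sphere. Extend $T$ and $\pi$ from $K$ to $\R^q$ through the nearest-point projection, and fix $\zeta_0\in K$. For $t\in[0,1]$, define $\Psi_t\colon\R^q\times\R^q\times\mathbb S\to\R^{2q+2}$ by
\[
\Psi_t(\zeta,\zeta',\ba)=\begin{pmatrix}\zeta-tT(\zeta,\ba)-(1-t)\zeta_0\\ \zeta'-tT(\zeta',-\ba)-(1-t)\zeta_0\\ t(\pi(\zeta)-\pi(\zeta'))+(1-t)(a_1,a_2)\end{pmatrix}.
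\]
The involution $(\zeta,\zeta',\ba)\mapsto(\zeta',\zeta,-\ba)$ has no fixed point. It exchanges the first two components of $\Psi_t$ and negates the third. Hence $\Psi_t$ defines a section of a vector bundle of rank $2q+2$ over the quotient manifold, which has dimension $2q+2$. For every $t$, all zeros come from the compact set $K\times K\times\mathbb S$. The section $\Psi_0$ has exactly one zero, the class of $(\zeta_0,\zeta_0,(0,0,\pm1))$, and this zero is transverse. The mod~2 intersection number with the zero section is invariant under homotopies whose zeros stay in a compact set \citep{GP74}. Therefore $\Psi_1$ has a zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Suppose first that the method is untuned and $\rho(t)\ge\rho(0)$ for all $t>0$. Let $\D$ be a single correctly labeled point of the frame. If a minimizer has positive margin there, then $0$ is also a minimizer. In either case some minimizer has error $1$. We may thus assume that every $\D$ has a $t>0$ with $\rho_\D(t)<\rho_\D(0)$.

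Write $X_*=X_1\cup X_2\cup X_3$ and $X=X_0\cup X_*$. Choose a distribution $\mu_0$ on $X_0$ with $|\nu_i|\le\kappa\mu_0$ for $i=1,2,3$. For $\ba\in\mathbb S$, define
\[
(c_{\ba},\mu_{\ba})=(c,\ \kappa\mu_0)\ \text{ on }X_0,\qquad(c_{\ba},\mu_{\ba})=(\sgn(a_i)c,\ |a_i|\mu_i)\ \text{ on }X_i,
\]
where we take $\sgn(0)=1$. Note that $\mu_{\ba}(X_*)=1$. Fix a Euclidean norm $\|\cdot\|\ge\|\cdot\|_\infty$ on the span of $\cH$, and let $B=1+\max_{h\in\cH}\|h\|_\infty$. We work with a small smoothing parameter $\delta\in(0,1)$, which tends to zero at the end.

\medskip\noindent\textbf{Step 1: the candidate solution.}
Let $H(s)=\min_r\{|r|+(s-r)^2/(2\delta)\}$ be the Huber function. It is convex, with $H'(s)=\clip_{[-1,1]}(s/\delta)$ and $|s-\delta H'(s)|\le H(s)\le|s|$. Put $R_\delta(h)=R(h)+\delta\|h\|^2$. Given $\alpha\ge0$, $\theta\in[0,B]$ and $\ba\in\mathbb S$, let $b=\theta c$ on $X_0$ and $b=0$ on $X_*$. Define
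\[
f=\mathop{\arg\min}_{h\in\cH}\Big\{R_\delta(h)+\alpha\sum_{\x\in X}\mu_{\ba}(\x)H\big(h(\x)-b(\x)\big)\Big\},\qquad\sigma=H'(f-b),\qquad v=f-\delta\sigma .
\]
The minimizer is unique, so $f$, $\sigma$ and $v$ are continuous in $(\alpha,\theta,\ba)$. They are unchanged when $\ba$ is replaced by $-\ba$. At each point of $X$, the value $v$ lies between $f$ and $b$, we have $|v-f|\le\delta$, and $\sigma=\sgn(v-b)$ if $v\ne b$. Comparing $f$ with $0$ gives
\begin{equation}\label{eq:energy}
\delta\|f\|^2+\alpha\sum_{\x\in X_*}\mu_{\ba}(\x)|v(\x)|\le\alpha\kappa\theta .
\end{equation}

\medskip\noindent\textbf{Step 2: the required forces.}
Define $F\colon X\to\R$ by
\[
F=-c\Big(\kappa\mu_0\sigma+\sum_{i=1}^3a_i\nu_i\Big)\ \text{ on }X_0,\qquad F=\mu_{\ba}(1-c_{\ba}\sigma)\ \text{ on }X_* .
\]
This function is continuous in $(\alpha,\theta,\ba)$, because $\mu_{\ba}c_{\ba}=a_i\mu_ic$ on $X_i$. By Eqn.~\eqref{eq:screen}, every $h\in\cH$ satisfies $\sum_XFc_{\ba}h=-\sum_X\mu_{\ba}\sigma h$. The optimality condition for $f$ therefore reads
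\begin{equation}\label{eq:opt}
R_\delta(h)-R_\delta(f)\ge\alpha\sum_{\x\in X}F(\x)c_{\ba}(\x)\big(h(\x)-f(\x)\big)\qquad\text{for all }h\in\cH .
\end{equation}
Since $|\sum_ia_i\nu_i|\le\kappa\mu_0$, we have $\sum_{X_0}|F|\le2\kappa$. The same inequality and the relation between $\sigma$ and $v-b$ give
\begin{equation}\label{eq:signs}
\begin{aligned}
&\text{on }X_0\colon&&F>0\ \Rightarrow\ cv\le\theta,\qquad F<0\ \Rightarrow\ cv\ge\theta;\\
&\text{on }X_*\colon&&0\le F\le2\mu_{\ba},\qquad F>0\ \Rightarrow\ c_{\ba}v\le0 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: the response of the statistic.}
Let $\Omega$ consist of $X\times\Y$ and two extra atoms, written $+$ and $-$. Assume that $\delta\le1/|\Omega|$. Let $\D$ be any non-negative vector on $X\times\Y$ of total mass at most $1$, extended by zero to the extra atoms. Define $\p$ and $\z$ on $\Omega$ by
\[
p_\omega=\frac{\D(\omega)+\delta}{\sum_{\omega'}(\D(\omega')+\delta)}\ge\frac\delta2,\qquad z_{(\x,y)}=yv(\x),\qquad z_\pm=\pm\theta .
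\]
For a tuned method, $\rho(\p,\cdot)$ now denotes the statistic tuned to the distribution $\p$ conditioned on $X\times\Y$. Let $\hat\z$ and $\bm g$ be given by Lemma~\ref{lem:weights}.

We have $\z\in[-B,B]^\Omega$, and $\rho$ is bounded on $[-B-1,B+1]^\Omega$ uniformly over the probabilities and the tuning. Hence the constant $L$ in Lemma~\ref{lem:weights} can be chosen independently of $\delta$ and of all the parameters. It follows that $\|\hat\z-\z\|_\infty\le4L\delta$ and $\|\bm g\|_\infty\le4L/\delta$. By uniqueness of the minimizer, $\hat\z$ and $\bm g$ are continuous in $(\alpha,\theta,\D,\ba)$.

We next choose noise rates and masses that aim to produce the forces $F$. Let $\eta_{\x}=\eta$ if $F(\x)<0$, and $\eta_{\x}=0$ otherwise. Put
\begin{align*}
G&=\max\{g_-,\delta^7\},&\Gamma(\x)&=(1-\eta_{\x})\,g_{(\x,c_{\ba}(\x))}-\eta_{\x}\,g_{(\x,-c_{\ba}(\x))},\\
m(\x)&=\frac{G\,|F(\x)|}{\max\{\sgn(F(\x))\Gamma(\x),\ \eta G/2\}},&M&=\max\Big\{\frac12,\ \sum_{\x\in X}m(\x)\Big\}.
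\end{align*}
Let $\D'$ give mass $(1-\eta_{\x})m(\x)/M$ to $(\x,c_{\ba}(\x))$ and mass $\eta_{\x}m(\x)/M$ to $(\x,-c_{\ba}(\x))$. Finally, define
\[
T\big((\alpha,\theta,\D),\ba\big)=\Big(\frac GM,\ \clip_{[0,B]}\Big(\theta+g_+-\frac\eta2g_-\Big),\ \D'\Big).
\]
Let $K$ be the compact convex set of triples $(\alpha,\theta,\D)$ with $0\le\alpha\le8L/\delta+2$, $\theta\in[0,B]$ and $\D$ as above. Then $T$ maps $K\times\mathbb S$ to $K$. The quantities $\eta_{\x}$, $\sgn F(\x)$ and $c_{\ba}(\x)$ can jump only where $F(\x)=0$, and $m(\x)\le2|F(\x)|/\eta$. Thus $T$ is continuous.

\medskip\noindent\textbf{Step 4: a fixed point with large error.}
Apply Lemma~\ref{lem:top} with $\pi(\alpha,\theta,\D)=(\alpha,\theta)$. The fixed points for $\ba$ and $-\ba$ have the same $f$, $\sigma$ and $v$. Their values of $\sum_{X_*}F$ add up to $2$, so one of these values is at least $1$. From now on we use only that fixed point, and denote it by $(\alpha,\theta,\D)$ with direction $\ba$.

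We have $\alpha=G/M>0$. By Eqn.~\eqref{eq:energy} and Markov's inequality, the points of $X_*$ with $|v|>\theta$ have $\mu_{\ba}$-mass at most $\kappa$; this also holds if $\theta=0$. They contribute at most $2\kappa\le1/2$ to $\sum_{X_*}F$. At every other point of $X_*$, Eqn.~\eqref{eq:mono} gives $\Gamma\le g_-\le G$, and hence $m\ge F$. Therefore
\[
\sum_{X_*}m\ge\frac12,\qquad\sum_{X_0}m\le\frac{4\kappa}{\eta}.
\]
It follows that $\D=\D'$ has total mass $1$. It lies in $\mathfrak D(\gamma,\eta)$ with clean labels $c_{\ba}$, and it has no noise on $X_*$. Moreover, by Eqn.~\eqref{eq:signs},
\begin{equation}\label{eq:bad}
\Pr\nolimits_\D[\x\in X_*]\ge\frac{\eta}{\eta+8\kappa},\qquad c_{\ba}v\le0\ \text{ at every point of $X_*$ with positive mass.}
\end{equation}

\medskip\noindent\textbf{Step 5: $G=g_-$ for all small $\delta$.}
Suppose that $g_-<\delta^7$ along a sequence $\delta\to0$. Pass to a subsequence on which $\D$ converges to some $\D_0$. Here $\alpha\le2\delta^7$, so Eqn.~\eqref{eq:energy} gives $\|f\|\le\sqrt B\delta^3$. Since $v$ lies between $f$ and $b$, every coordinate of $\z$ is at least $-\theta-\|f\|$. By Eqn.~\eqref{eq:mono}, every coordinate of $\bm g$ is at most $\delta^7+\sqrt B\delta$. For each $t>0$, Eqn.~\eqref{eq:subgrad} then gives
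\[
\rho(\p,\hat\z+t\bm 1)\ge\rho(\p,\hat\z)-t(\delta^7+\sqrt B\delta).
\]
On $X\times\Y$ the vector $\hat\z$ tends to zero. The two extra atoms have bounded values and vanishing mass. In the limit we obtain $\rho_{\D_0}(t)\ge\rho_{\D_0}(0)$ for all $t>0$, contrary to our assumption.

\medskip\noindent\textbf{Step 6: the forces are realized.}
Let $\delta$ be small enough that $G=g_->0$. If $\theta=0$, then $g_+=g_-$ by Eqn.~\eqref{eq:mono}, and $T$ would increase $\theta$. So $\theta>0$. The fixed-point equation for $\theta$ now gives $g_+\ge\eta G/2$, with equality if $\theta<B$.

If $F(\x)>0$, then $c_{\ba}(\x)v(\x)\le\theta$ by Eqn.~\eqref{eq:signs}, so $\Gamma(\x)\ge g_+\ge\eta G/2$. If $F(\x)<0$, then $\x\in X_0$ and $\theta\le c(\x)v(\x)<B$. In that case Eqn.~\eqref{eq:mono} gives
\[
-\Gamma(\x)\ge\eta g_--(1-\eta)g_+\ge\eta G/2 .
\]
In both cases the denominator of $m(\x)$ equals $\sgn(F(\x))\Gamma(\x)$. Since $m(\x)=0$ when $F(\x)=0$, every $\x\in X$ satisfies
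\[
\sum_y\D(\x,y)\,g_{(\x,y)}\,y=\frac{m(\x)\Gamma(\x)}{M}c_{\ba}(\x)=\alpha F(\x)c_{\ba}(\x).
\]
Fix $h\in\cH$. Define $\z'$ by $z'_\pm=\hat z_\pm$ and
\[
z'_{(\x,y)}=\hat z_{(\x,y)}+\frac{\D(\x,y)}{\D(\x,y)+\delta}\,y\big(h(\x)-f(\x)\big).
\]
The preceding identity, together with Eqns.~\eqref{eq:subgrad} and~\eqref{eq:opt}, yields
\begin{equation}\label{eq:almost}
\rho(\p,\z')\ge\rho(\p,\hat\z)-\frac{R_\delta(h)-R_\delta(f)}{1+|\Omega|\delta}.
\end{equation}

\medskip\noindent\textbf{Step 7: the limit.}
Take a sequence $\delta\to0$ along which $c_{\ba}$ is constant, $\D\to\D_0$ and $f\to f_0$. Then $\D_0\in\mathfrak D(\gamma,\eta)$, it has no noise on $X_*$, and $\p\to\D_0$. On atoms with positive $\D_0$-mass, we have $\hat z_{(\x,y)}\to yf_0(\x)$ and $z'_{(\x,y)}\to yh(\x)$. All other atoms have bounded values and vanishing mass. By continuity, Eqn.~\eqref{eq:almost} becomes $J_{\D_0}(h)\ge J_{\D_0}(f_0)$. Thus $f_0$ is a global minimizer. Since $v\to f_0$ on $X$, Eqn.~\eqref{eq:bad} passes to the limit and gives the bound on both errors.
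\end{proof}

\section{Proof of Proposition~\ref{prop:frame}}\label{app:frame}

We average over the target halfspace to replace an arbitrary feature map by a polynomial. This idea comes from \citet{DLS14}. \citet{DF20} used related moment-matching constructions to hide a halfspace from non-interactive learners.

We use two classical facts \citep{Nat64}. Let $q$ be a polynomial of degree at most $k$ with $|q|\le M$ on $[-l,l]$. Bernstein's inequality gives $|q'(s)|\le kM/\sqrt{l^2-s^2}$ for $|s|<l$. V.~Markov's bound implies that the coefficient of $s^r$ in $q$ has absolute value at most $M(k/l)^r/r!$.

\begin{lemma}\label{lem:cone}
Let $\Lambda\ge3$, $k=\lceil2\ln\Lambda\rceil$ and $0<\tau\le1/(100k)$. Let $P$ be a real polynomial with $|P(s,t)|\le\Lambda$ for complex $|s|,|t|\le1/2$, and $|P(s,t)|\le2$ for real $s,t$ with $|t|+2\tau\le|s|\le1/2$. Then $|P(0,2\tau)-P(0,-2\tau)|=O(k\tau)$.
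\end{lemma}

\begin{proof}
Let $P_r$ be the homogeneous part of $P$ of degree $r$, and let $\tilde P=\sum_{r\le k}P_r$. Cauchy's estimate gives $|P_r(s,t)|\le\Lambda(2\max\{|s|,|t|\})^r$. Since $2^k\ge\Lambda$,
\begin{equation}\label{eq:tail}
|P(s,t)-\tilde P(s,t)|\le4\max\{|s|,|t|\}\qquad\text{for }|s|,|t|\le1/4 .
\end{equation}
Fix $\lambda\in[-1/2,1/2]$ and put $q(s)=\tilde P(s,\lambda s)$. Then $|q(s)|\le3$ for $4\tau\le|s|\le1/4$. Let $M$ be the maximum of $|q|$ on $[-1/4,1/4]$. Bernstein's inequality gives $|q'|\le8kM$ on $[-4\tau,4\tau]$. Hence $M\le3+32k\tau M$, and so $M\le6$.

The coefficient of $s^r$ in $q$ is $P_r(1,\lambda)$. Therefore $|P_r(1,\lambda)|\le6(4k)^r$ for all $r\le k$ and $|\lambda|\le1/2$. As a polynomial in $\lambda$, $P_r(1,\lambda)$ has degree at most $r$, and its coefficient of $\lambda^r$ is $P_r(0,1)$. A second use of Markov's bound gives $|P_r(0,1)|\le6(4k)^r(2e)^r\le6(22k)^r$. With Eqn.~\eqref{eq:tail}, we conclude that
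\[
|P(0,\pm2\tau)-P(0,0)|\le8\tau+6\sum_{r\ge1}(44k\tau)^r=O(k\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Let $n=\lfloor(d-1)/4\rfloor$ and $\tau=5\gamma$. For large $C_0$, this $\tau$ satisfies the assumption of Lemma~\ref{lem:cone}. Let $Q=\{\pm1\}^{4n}$, embedded in $\X$ by $\x\mapsto(\x/\sqrt{5n},1/\sqrt5,0,\dots,0)$. Split the $4n$ coordinates into blocks $I_0,\dots,I_3$ of size $n$. For $\bu,\x\in Q$, put
\[
t_0=\frac1n\sum_{l\in I_0}u_lx_l-\frac12,\qquad t_i=\frac1n\sum_{l\in I_i}u_lx_l\quad(i=1,2,3).
\]
For a given $\bu$ and $i=0,\dots,3$, define
\[
X_i=\Big\{\x\in Q\colon|t_i|\ge\tau+\sum_{j\ne i}|t_j|\Big\},\qquad c=\sgn t_i\ \text{ on }X_i .
\]
These sets are disjoint. For any signs $\epsilon_i$, the sum $t_0+\epsilon_1t_1+\epsilon_2t_2+\epsilon_3t_3$ is a linear function of the embedded point, and its weight vector has norm $\sqrt{20+5/4}<5$. On each $X_i$ it has the required sign and absolute value at least $\tau$. It thus realizes the required labels with margin $\gamma$.

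Suppose that the products $u_lx_l$ are independent random signs. By Hoeffding's inequality, all four $t_j$ are within $\tau/4$ of their means, except with probability $8e^{-n\tau^2/32}\le\gamma/\Lambda$. Consequently,
\begin{equation}\label{eq:conc}
|E[t_i]|\ge2\tau+\sum_{j\ne i}|E[t_j]|\quad\Longrightarrow\quad\Pr\big[\x\in X_i\text{ and }c(\x)=\sgn E[t_i]\big]\ge1-\frac\gamma\Lambda .
\end{equation}
In particular each $X_i$ is non-empty, so every $\bu$ gives a frame. For fixed $\x$ and uniform $\bu$, the means are $(-1/2,0,0,0)$. Hence $U\subseteq X_0$ with probability at least $1-\gamma$ over $\bu$.

By projection, it suffices to consider $\w$ in the span of $\bphi(Q)$. Let $W(\bu)$ be the compact convex set of such $\w$ with $\|\w\|\le\Lambda$ and $|\langle\w,\bphi(\x)\rangle|\le1$ on $X_0$. Fix $i\in\{1,2,3\}$ and define
\[
\kappa_i(\bu)=\max_{\w\in W(\bu)}\ \min_{\x\in X_i}\ c(\x)\langle\w,\bphi(\x)\rangle\in[0,\Lambda].
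\]
Let $\w_{\bu}$ attain this maximum. Draw $\bu$ uniformly. Given $\bu$, draw $\x$ so that the products $u_lx_l$ are independent, with mean $1/2+s$ on $I_0$, mean $t$ on $I_i$ and mean zero elsewhere. In terms of the vector-valued Fourier coefficients of $\bu\mapsto\w_{\bu}$ and $\bphi$ on the cube,
\[
P(s,t):=E\big[\langle\w_{\bu},\bphi(\x)\rangle\big]=\sum_{S\subseteq I_0\cup I_i}\big\langle\hat\w(S),\hat\bphi(S)\big\rangle\,(1/2+s)^{|S\cap I_0|}\,t^{|S\cap I_i|}.
\]
By the Cauchy--Schwarz inequality and Parseval's identity, the polynomial on the right is bounded by $\Lambda$ for complex $|s|,|t|\le1/2$. We always have $|\langle\w_{\bu},\bphi(\x)\rangle|\le\Lambda$, so Eqn.~\eqref{eq:conc} gives
\[
|P(s,t)|\le1+\gamma\ \text{ for real }|t|+2\tau\le|s|\le\tfrac12,\qquad\pm P(0,\pm2\tau)\ge E[\kappa_i(\bu)]-2\gamma .
\]
Lemma~\ref{lem:cone} now shows that $E[\kappa_i(\bu)]=O(\gamma\ln\Lambda)$.

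By Markov's inequality, for large $C_0$ there is a $\bu$ with $U\subseteq X_0$ and $\kappa_i(\bu)\le\kappa/3$ for $i=1,2,3$. The minimax theorem gives distributions $\mu_i$ on $X_i$ with $\langle\w,E_{\mu_i}[c\bphi]\rangle\le\kappa/3$ for all $\w\in W(\bu)$. By homogeneity, this is Eqn.~\eqref{eq:frame}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:interval}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k$ be the largest odd integer not exceeding $(\ln N)/9$. Then $1\le k\le1/\gamma$, $k=\Theta(\ln N)$ and $81^k\le\sqrt N$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
\[
p(t)=\frac{16}{k^2\gamma}\int_0^t\Big(\frac{T_k(s)}{s}\Big)^2ds=\sum_rp_rt^r .
\]
This polynomial is odd and increasing. On $[0,1]$ we have $|T_k(s)|=|\sin(k\arcsin s)|\le\min\{1,ks\}$, and on $[0,1/k]$ we have $|T_k(s)|\ge ks/2$. Hence
\[
2\le p(t)\le\frac{32}{k\gamma}\qquad\text{for }\gamma/2\le t\le1 .
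\]
The absolute values of the coefficients of $T_k$ sum to at most $3^k$, so $\sum_r|p_r|\le S:=16\cdot9^k/\gamma$. The vectors
\[
V(\x)=\bigoplus_r\sqrt{|p_r|}\,\x^{\otimes r},\qquad V'(\bu)=\bigoplus_r\sgn(p_r)\sqrt{|p_r|}\,\bu^{\otimes r}
\]
have norm at most $\sqrt S$, and they satisfy $\langle V'(\bu),V(\x)\rangle=p(\langle\bu,\x\rangle)$.

Take a $\gamma/4$-net of $\X$ with at most $(9/\gamma)^d$ points, and let $\bar\x$ denote a net point nearest to $\x$. The lemma of \citet{JL84} states that any $q$ vectors of norm at most $1$ can be mapped linearly into dimension $O(\epsilon^{-2}\ln q)$, changing their inner products by at most $\epsilon$. With $\epsilon=1/S$, we obtain a linear map $\Pi$ that changes every $\langle V'(\bar\bu),V(\bar\x)\rangle$ by at most $1$. Its target dimension is $O(81^kd\gamma^{-3})\le N$.

Let $A=33/(k\gamma)$. Let $\cH$ consist of the linear functions of $\Pi V(\bar\x)$ that are bounded by $A$ on $\X$. For a unit vector $\bu$, the function $h_{\bu}(\x)=\langle\Pi V'(\bar\bu),\Pi V(\bar\x)\rangle$ belongs to $\cH$. Since $|\langle\bar\bu,\bar\x\rangle-\langle\bu,\x\rangle|\le\gamma/2$,
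\begin{equation}\label{eq:approx}
1\le\sgn(\langle\bu,\x\rangle)\,h_{\bu}(\x)\le A\qquad\text{whenever }|\langle\bu,\x\rangle|\ge\gamma .
\end{equation}
The hinge loss of $h_{\bu}$ is zero on clean examples and at most $1+A$ on flipped ones. Every minimizer $h$ therefore satisfies $\Err(h)\le(1+A)\eta$ and $\Err^*(h)\le(2+A)\eta$. Only the total noise rate was used.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
Put $\eta=(\eta_2-\eta_1)/(1-2\eta_1)<1/2$. Let $\xi$ be an independent sign with $\Pr[\xi=-1]=\eta_1$. The labels with noise rates in $[\eta_1,\eta_2]$ are exactly those of the form $y=\xi y'$, where $y'$ has noise rates in $[0,\eta]$.

For the lower bound we may assume that $\eta>0$. If $\rho$ is a convex margin statistic, then so is $Z\mapsto\rho(\xi Z)$. Applying Theorem~\ref{thm:main} to this statistic and the labels $y'$ gives the bound.

For the upper bound, use the class $\cH$ from the previous proof with $R=0$ and the convex loss $\ell(z)=\max\{1,|z|\}-z/(1-2\eta_1)$. Its average over $\xi$ is $E[\ell(\xi z)]=\max\{1,|z|\}-z$. This function is non-negative, vanishes for $z\ge1$, is at least $1$ for $z\le0$, and is at most $2A$ on $[-A,A]$. By Eqn.~\eqref{eq:approx}, every minimizer $h$ satisfies $\Pr[y'h(\x)\le0]\le2A\eta$. Hence $\Err^*(h)\le(2A+1)\eta=O(\eta/(\gamma\ln N))$.
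\end{proof}

\end{document}
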